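# Locally private online change point detection under covariate drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online detection of a change in a nonparametric regression function under local differential privacy (LDP), when the feature distribution may drift and drift must not set off an alarm. For identically distributed features, Berrett and Yu (2021) showed that non-interactive mechanisms are optimal. Under drift this fails by polynomial factors. We determine the minimax delay, with and without interaction, in terms of the height $\kappa$ of the change, its spatial extent and the pre-change sample size $\Delta$. The bounds match up to logarithmic factors, and in one regime up to a subpolynomial factor.

For a constant shift of a Lipschitz function of $d\ge3$ variables, at a fixed privacy level, the delay without drift is $\kappa^{-2}$. Under drift it is $\kappa^{-2}+\kappa^{-2-2d}/\Delta$ with interaction and $\kappa^{-d}+\kappa^{-2-3d}/\Delta$ without, and both require $\Delta\gtrsim\kappa^{-2-d}$. The term $\kappa^{-d}$ survives shared randomness, and it is paid even on streams in which no drift occurs. For changes of intermediate extent, the optimal interactive delay drops abruptly, by a polynomial factor, as $\Delta$ crosses a threshold.

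## 1 Introduction

A main reason for monitoring a regression function, rather than a joint distribution, is that the population being observed moves. If older patients begin to arrive at a hospital, the average outcome worsens although the quality of care is the same. A useful monitor ignores this and reacts only when outcomes change for comparable patients.

Berrett and Yu (2021) introduced the locally private version of this problem. The raw data are independent pairs $(X_t,Y_t)$ with Lipschitz regression functions
$$m_t(x)=\mathbb E(Y_t\mid X_t=x),$$
which change once, after an unknown time $\Delta$. For a jump of supremum norm $\kappa$ they obtained the delay $\alpha^{-2}\kappa^{-2-2d}$, up to a logarithm, by a non-interactive mechanism, and proved that interaction cannot improve it. Their features all have one distribution. We remove that assumption and ask:

- how quickly can a private monitor tell a change in $m_t$ from a drift in the law of $X_t$;
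- and does it now matter whether the mechanism can use earlier reports?

At time $t$ a user draws a report from a kernel $Q_t(\cdot\mid X_t,Y_t)$ with values in a standard Borel space. The mechanism is *$\alpha$-LDP* if every kernel used satisfies
$$Q_t(E\mid x,y)\le e^\alpha Q_t(E\mid x',y')\quad\text{for all }E,\ (x,y),\ (x',y').$$
It is *non-interactive* if $Q_1,Q_2,\ldots$ are fixed in advance, and *non-interactive with shared randomness* if they may depend on a public random seed. It is *sequentially interactive* if $Q_t$ may depend on the seed and on the earlier reports. A *procedure* is a mechanism together with a stopping time $\hat t$ of the seed and the reports.

Throughout, $\alpha\in(0,1]$ and $\gamma\in(0,1/4]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise.

### 1.1 Summary of contributions and related literature

Suppose the change has height at least $\kappa$ on an unknown cube of side $r\in[\kappa,1]$. The case $r\asymp\kappa$ is the supremum norm problem of Berrett and Yu, and $r=1$ includes a constant shift. Put
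$$v=r^d,\qquad k=(r/\kappa)^d,\qquad \rho=\Delta\alpha^2\kappa^{2+2d}=\Delta\alpha^2\kappa^2v^2/k^2. \tag{1}$$
Here $k$ counts the affected bins of width $\kappa$, and $\rho$ is the signal-to-noise ratio that the history supplies in one bin. As in the original paper, we consider delays of at most $\Delta$. Up to logarithmic factors, the minimax delay is $(\alpha v)^{-2}$ times the following.

| | $k\rho\gg1$ | $k\rho\ll1$ |
|---|---|---|
| No drift | $\kappa^{-2}$ | $\kappa^{-2}$ |
| Drift, sequentially interactive | $\kappa^{-2}+1/\rho$ | $\kappa^{-2}+k^{2-o(1)}$ |
| Drift, non-interactive | $\kappa^{-2}+k+k/\rho$ | impossible |

Our first contribution is this table. We know of no earlier rates for locally private change detection with drifting features. Other work in the local model treats networks, where non-interactive mechanisms are again nearly optimal (Li, Berrett and Yu, 2022), and parametric models (Yadav et al., 2026). For the central model see Cummings et al. (2018).

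Our second contribution concerns the role of interaction. It is known to help in goodness-of-fit testing (Berrett and Butucea, 2020), quadratic functional estimation (Butucea, Rohde and Steinberger, 2023) and two-sample testing (Kent, Berrett and Yu, 2025). Our Procedure 2 borrows from these papers the idea of broadcasting a noisy first-stage estimate. The gap here behaves differently in two ways. In uniformity testing, shared randomness does as well as interaction (Amin, Joseph and Mao, 2020; Acharya et al., 2022), whereas here it does not. The two-sample rates depend on the smaller sample alone, whereas ours trade the history against the delay.

Our third contribution is technical: a private quota sampling scheme that works under arbitrary drift, and lower bounds in which both hypotheses are mixtures. Several ingredients come from earlier work.

- The binned release is that of Berrett, Györfi and Walk (2021). Multiresolution releases appear in Butucea et al. (2020) and, for functionals chosen after the release, in Randrianarisoa, Steinberger and Szabó (2025).
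- Comparing regression curves across different designs is classical (Neumeyer and Dette, 2003). Kormos and van der Vaart (2026) study private covariate adjustment for estimation.
- We perturb two nuisance functions with common signs as in Robins et al. (2009), and match moments as in Lepski, Nemirovski and Spokoiny (1999).
- We adapt a prior to a fixed mechanism as in Acharya, Canonne and Tyagi (2020), and bound posterior means by mutual information as in Acharya et al. (2022). The adapted prior is built from the Gram–Schmidt walk of Bansal et al. (2018).

## 2 Methodology

The procedures are given $\kappa$ and $r$, which describe the smallest change of interest. Let $R$ and $h$ be the largest powers of two not exceeding $r/2$ and $2^{-13}\kappa$. Dyadic subcubes of $[0,1]^d$ of side $R$ are called *blocks*, and those of side $h$ are called *cells*. Every cube of side $r$ contains a block. A block has volume $V=R^d\asymp v$ and contains $(R/h)^d\asymp k$ cells. Write $L_n=\log(4n/\gamma)$ and $\rho_n=n\alpha^2\kappa^{2+2d}$, and let $[z]_a^b$ be $z$ clipped to $[a,b]$.

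**The privacy mechanisms.** All three use the release $\mathrm{Bin}(\ell,\omega)$. For every dyadic cube $A$ of side $\ell$, user $t$ reports
$$W_{t,A}=\mathbb 1_A(X_t)+\tfrac{12}{\alpha\omega}\zeta_{t,A},\quad W'_{t,A}=\mathbb 1_A(X_t)+\tfrac{12}{\alpha\omega}\zeta'_{t,A},\quad Z_{t,A}=Y_t\mathbb 1_A(X_t)+\tfrac{12}{\alpha\omega}\zeta''_{t,A}.$$
Here and below, all variables $\zeta$ are independent standard Laplace.

**Definition 1** (Score). For a cell $A$, let $\hat p_A,\hat p'_A,\hat q_A$ be the sums over $t\le n$ of $W_{t,A},W'_{t,A},Z_{t,A}$, each divided by $nh^d$. Set
$$\check p_A=[\hat p'_A]_{1/4}^4,\quad a_A=\hat p_A/\check p_A,\quad b_A=\hat q_A/\check p_A,\quad g_n(x,y)=a_Ay-b_A\quad(x\in A).$$

The score imitates the residual $y-m_1(x)$. Because of the factor $a_A$, noise in the denominator only reweights the cells and creates no spurious signal.

Time is divided into *epochs* $(2n,4n]$, $n=1,2,4,\ldots$. For Procedure $i$, set
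$$N_n=2\left\lceil \frac{C_NL_nD^{(i)}_n}{\alpha^2v^2}\right\rceil,$$
where $C_N$ is a large constant and
$$D^{(1)}_n=\kappa^{-2}+\Lambda k+\frac{kL_n}{\rho_n},\qquad D^{(2)}_n=\kappa^{-2}+\frac{L_n}{\rho_n},\qquad D^{(3)}_n=\kappa^{-2}+k^2 .$$
Here $\Lambda=\log^3(er/\kappa)$ if $d=2$, and $\Lambda=1$ otherwise. An epoch is *active* if $N_n\le n$ and, for $i=1,2$, also $k\rho_n\ge C_NL_n$. An active epoch is cut into $\lfloor2n/N_n\rfloor$ consecutive *windows* of length $N=N_n$.

*Procedure 1 (non-interactive).* Every user releases $\mathrm{Bin}(\ell,\omega_\ell)$ for each of the $J$ sides $\ell=h,2h,\ldots,R$, with
$$\omega_\ell=\tfrac1{16}\{(h/\ell)^{1/4}+(\ell/R)^{1/4}+1/J\}.$$
Extend $a_A$ and $b_A$ to larger dyadic cubes by averaging. Let $\partial a_A$ be $a_A$ minus the value at the parent of $A$, with $\partial a_B=a_B$ for a block $B$. Define $\partial b$ likewise. During epoch $(2n,4n]$ the analyst computes, for each block $B$,
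$$U_{t,B}=\sum_{A}(\partial a_A\,Z_{t,A}-\partial b_A\,W_{t,A}),$$
summing over the dyadic $A\subseteq B$ of side at least $h$. By telescoping, this is $g_n(X_t,Y_t)\mathbb 1_B(X_t)$ plus a linear combination of Laplace variables.

*Procedure 2 (broadcasting the score).* Every user releases $\mathrm{Bin}(h,1)$. Put $\tau_n=2^{13}\{L_n/(n\alpha^2h^{2d})\}^{1/2}$ and $M_n=3+16\tau_n$. During epoch $(2n,4n]$ each user also releases, for each block $B$,
$$U_{t,B}=[g_n(X_t,Y_t)]_{-M_n}^{M_n}\mathbb 1_B(X_t)+\tfrac{4M_n}{\alpha}\zeta_{t,B}.$$

*Procedure 3 (quota sampling).* Let $\ell$ be the largest power of two not exceeding $\sqrt h$. Users in the first half of a window release $\mathrm{Bin}(\ell,1)$. From their reports the analyst computes $b_A$ as in Definition 1, with $(N/2,\ell)$ in place of $(n,h)$, and broadcasts the pilot estimate $\hat m$ that equals $[b_A]_{-1}^1$ on $A$.

Users in the second half release $\mathrm{Bin}(h,1)$. Let $O_{t,A}=1$ if the running sum of the $W_{s,A}$ over this half has not reached the quota $\theta=Nh^d/8$ at any time before $t$, and $O_{t,A}=0$ otherwise. These users also release
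$$U_{t,B}=\sum_{\text{cells }A\subset B}O_{t,A}\mathbb 1_A(X_t)\{Y_t-\hat m(X_t)\}+\tfrac8\alpha\zeta_{t,B}.$$
Each cell thus contributes roughly $\theta$ users, whatever the feature distributions are. The analyst sees only the noisy counts.

**The change point detection method.** For a window $I$ and a block $B$, define
$$S_{I,B}=\frac1N\sum_{t\in I}U_{t,B}\quad(i=1,2),\qquad S_{I,B}=\int_B\hat m+\frac8N\sum_{t\text{ in the second half of }I}U_{t,B}\quad(i=3).$$

**Algorithm 1.** Let $\hat t$ be the end of the first window $I$ for which

- $\max_B|S_{I,B}|>\kappa V/64$, in Procedures 1 and 2;
- $\max_B|S_{I,B}-S_{I_0,B}|>\kappa V/2$, in Procedure 3, where $I_0$ is the earliest window.

## 3 Theory

### 3.1 Assumptions

**Assumption 1** (Setup). The pairs $(X_t,Y_t)\in[0,1]^d\times[-1,1]$ are independent. Each $X_t$ has a density $p_t$ with $1/2\le p_t\le2$. Each $m_t$ is 1-Lipschitz for the maximum norm.

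The densities $p_t$ are unknown. They need not be smooth or related to one another.

**Assumption 2** (No change point). All the $m_t$ are equal. We then write $\Delta=\infty$.

**Assumption 3** (One change point). We have $m_t=m_1$ for $t\le\Delta$ and $m_t=m_1+f$ for $t>\Delta$. Here $|f|\ge\kappa$ on some axis-parallel cube of side $r$, where $0<\kappa\le r\le1$.

Since $f$ is 2-Lipschitz, every change with $\|f\|_\infty\ge3\kappa$ satisfies Assumption 3 with $r=\kappa$.

**Assumption 4** (Signal-to-noise ratio). We have $k\rho\ge8C_NL_\Delta$.

This relaxes the condition $\rho\gtrsim L_\Delta$ of Berrett and Yu by the factor $k$.

### 3.2 Optimal detection under drift with privatised data

**Theorem 1.** *Let $C_N$ be sufficiently large. For $i=1,2,3$, Procedure $i$ is $\alpha$-LDP, and under Assumption 1 it has the following properties.*

*(a) Under Assumption 2, $\mathbb P(\hat t<\infty)\le\gamma$. Under Assumption 3, $\mathbb P(\hat t\le\Delta)\le\gamma$.*

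*(b) Suppose that Assumption 3 holds, that Assumption 4 holds if $i\le2$, and that*
$$\epsilon_i:=256\,C_N\frac{L_\Delta D^{(i)}_\Delta}{\alpha^2v^2}\le\Delta.$$
*Then $\mathbb P(\Delta<\hat t\le\Delta+\epsilon_i)\ge1-\gamma$.*

For the lower bounds, say that a procedure *has delay $\epsilon$ at $\Delta$* if it meets two requirements. Under Assumptions 1 and 2, always $\mathbb P(\hat t<\infty)\le\gamma$. Under Assumptions 1 and 3 with this $\Delta$, always $\mathbb P(\hat t\le\Delta+\epsilon)\ge1-\gamma$. The procedure may depend on $\Delta$.

**Theorem 2** (Lower bounds with interaction). *Suppose a sequentially interactive $\alpha$-LDP procedure has delay $\epsilon\le\Delta$ at $\Delta$.*

*(a) We have $\alpha^2v^2\epsilon\gtrsim\{\kappa^{-2}+\min(k,1/\rho)\}\log(1/\gamma)$.*

*(b) For every integer $q\ge1$ there is $c_q>0$, depending only on $q$ and $d$, such that $k\rho\le c_q$ implies $\alpha^2v^2\epsilon\ge c_qk^{2-1/q}$.*

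**Theorem 3** (Lower bounds without interaction). *Suppose a non-interactive $\alpha$-LDP procedure has delay $\epsilon\le\Delta$ at $\Delta$.*

*(a) Even with shared randomness, $\alpha^2v^2\epsilon\gtrsim k\log(1/\gamma)$ and $k\rho\gtrsim\log(1/\gamma)$.*

*(b) Without shared randomness, also $\alpha^2v^2\epsilon\gtrsim k/\rho$.*

These theorems give the last two rows of the table. The lower bounds use a single known function $f$, and feature distributions that switch at most once. The delay bounds in Theorems 2(a) and 3(a) use only alternatives with $p_t\equiv1$. So guarding against drift slows detection even when no drift occurs.

We sketch the argument. Let the regression function be constant in time and oscillate with height and wavelength of order $\kappa$. At time $\Delta$, let the features move towards its peaks. Averaged over a random pattern of peaks, each observation has exactly the law it would have after a true change $f$. To see the difference, a mechanism must correlate with the pattern.

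A mechanism that does not know the pattern loses a factor $k$ in efficiency. Interaction allows later users to exploit what the history has revealed, which gives the term $1/\rho$. The earlier users, however, report before the new feature distribution exists. If $k\rho\ll1$, their reports are of no help in resolving the pattern. The monitor must then learn the new distribution bin by bin, which gives the term $k^2$.

### 3.3 Benchmarks without drift or without privacy

**Proposition 4.** *Under Assumption 1, the guarantees of Theorem 1 are attainable with the following delays.*

*(a) If $p_1=p_2=\cdots$, a non-interactive $\alpha$-LDP procedure attains $CL_\Delta/(\alpha^2\kappa^2v^2)$, whenever this is at most $\Delta$.*

*(b) With raw data and arbitrary drift, a procedure attains $CL_\Delta/(\kappa^2v)$, whenever $\Delta\ge CL_\Delta\kappa^{-2-d}$.*

*Both delays are optimal, up to constants and the replacement of $L_\Delta$ by $\log(1/\gamma)$, even when $p_t\equiv1$.*

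For a long history, $\rho\gtrsim L_\Delta$, the comparison is as follows.

- Drift costs nothing without privacy, and nothing under sequentially interactive privacy.
- Under non-interactive privacy it multiplies the delay by $1+k\kappa^2$, up to logarithms. This factor is large exactly when $r\gg\kappa^{1-2/d}$.
- For $r\asymp\kappa$, the rate of Berrett and Yu and the optimality of non-interactive mechanisms both extend to drifting features. The new costs fall on broad changes, which are otherwise the easiest to detect.

## 4 Two examples

We fix $\alpha$ and $\gamma$ and omit logarithmic factors.

*A constant shift.* Let $r=1$ and $d\ge3$, so that $k=\kappa^{-d}$. Theorem 2(b) with $q=3$ shows that every procedure needs $\Delta\gtrsim\kappa^{-2-d}$, because $k^{5/3}\ge\kappa^{-2-d}$. Beyond that point the interactive delay is $\kappa^{-2}+\kappa^{-2-2d}/\Delta$. The non-interactive delay is $\kappa^{-d}+\kappa^{-2-3d}/\Delta$, which is at most $\Delta$ only when $\Delta\gtrsim\kappa^{-1-3d/2}$. A long history therefore removes the dimension from the exponent of the interactive delay, but never from that of the non-interactive delay.

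*An abrupt transition.* Let $d=3$ and $r=\kappa^{1/2}$, so that $k\rho=\Delta\kappa^{13/2}$. For $\kappa^{-6}\ll\Delta\ll\kappa^{-13/2}$, the interactive delay is $\kappa^{-6+o(1)}$ and non-interactive detection is impossible. Once $\Delta$ exceeds $\kappa^{-13/2}$ by a logarithmic factor, the interactive delay is $\kappa^{-5}$.

## 5 Conclusions

Once the features may drift, the private detection delay depends polynomially on both the length of the history and the availability of interaction. We have determined this dependence in every dimension, for changes ranging from a single bump to a global shift.

Some gaps remain. We have not located the transition inside the range $1\lesssim k\rho\lesssim L_\Delta$, or identified the factor $k^{o(1)}$ below it. With shared randomness but no interaction, our bounds match for $\rho\gtrsim1$ and need not match for shorter histories. Berrett and Yu allow sub-Gaussian noise and need only a lower bound on the feature distribution, while we assume bounded responses and two-sided density bounds. Finally, our drift is arbitrary but does not react to the published reports.

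## A Proofs of main results

### Proof of Theorem 1

**Step 1: privacy and the union bound.** Each of the three vectors in $\mathrm{Bin}(\ell,\omega)$ has $\ell_1$-sensitivity at most 2, so this release is $(\alpha\omega/2)$-LDP. In Procedure 1, $\sum_\ell\omega_\ell\le1$. In Procedures 2 and 3 the vector $(U_{t,B})_B$ has sensitivity at most $2M_n$ and $4$ respectively, for every history, and so costs at most $\alpha/2$. Privacy follows by composition.

In an active epoch write $L=L_n$, $N=N_n$ and $\tau=\tau_n$, and note that $\tau^2\asymp\kappa^2L/\rho_n$. Activity implies $n\ge N\ge L$ and
$$n\ge C_NL\kappa^{-2-d}\quad(i=1,2),\qquad N\alpha^2\ge C_NL\kappa^{-2d}\quad(i=3). \tag{2}$$
In particular there are at most $n$ cells. Each concentration bound below fails with probability at most $2e^{-10L}$, and at most $20n^2$ are used per epoch. Since $\sum_n40n^2(\gamma/4n)^{10}\le\gamma$, we may work on the event that all of them hold.

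Call a window $I$ *clean* if $m_t$ does not change within it and, for $i=1,2$, also $n\le\Delta$. Its regression function is $m+f_I$, where $m=m_1$ and $f_I\in\{0,f\}$. Steps 2–5 concern clean windows.

**Step 2: the score.** Let $\tilde p_A,\tilde q_A$ be $\hat p_A,\hat q_A$ without the Laplace noise. They are averages of independent variables bounded by $h^{-d}$, with variances at most $2h^{-d}$. By Bernstein's inequality and (2), they lie within $h$ of their means. Hence
$$\tilde p_A\in[1/4,4],\qquad|\tilde q_A-m(x)\tilde p_A|\le4h\quad(x\in A). \tag{3}$$
By Lemma 5 and $\omega_h\ge1/16$, the noise in each of $\hat p_A,\hat p'_A,\hat q_A$ is at most $\tau$. So $|\check p_A-\tilde p_A|\le\tau$, and for $x\in A$,
$$|a_A-1|\le8\tau,\qquad|b_A-m(x)|\le8\tau+16h. \tag{4}$$
Thus $|g_n|\le M_n$, and the clipping in Procedure 2 has no effect.

**Step 3: the mean of the statistic for $i=1,2$.** Let $\bar p$ be the average of $p_t$ over $I$. Given the data and noise of the first $n$ users, $S_{I,B}$ has mean
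$$\sum_{\text{cells }A\subset B}\frac1{\check p_A}\int_A\Big[\tilde p_Af_I+(\tilde p_Am-\tilde q_A)+\big\{(\hat p_A-\tilde p_A)(m+f_I)-(\hat q_A-\tilde q_A)\big\}\Big]\bar p .$$
Call the three contributions (I), (II) and (III).

If $f_I=0$, then (I) vanishes. If $f_I=f$ and $B$ lies in the cube of Assumption 3, then $f$ has constant sign on $B$, so $|(\mathrm I)|\ge\kappa V/32$. By (3), $|(\mathrm{II})|\le32hV\le\kappa V/256$.

For (III), condition on the raw data and the variables $\zeta'$, which fixes each $\check p_A$. Lemma 5 with $s\asymp\sqrt k/(n\alpha)$ gives
$$|(\mathrm{III})|\lesssim\sqrt{\frac{kL}{n\alpha^2}}=\kappa v\sqrt{\frac{L}{k\rho_n}}\le\frac{\kappa v}{\sqrt{C_N}} .$$

**Step 4: its fluctuation.** We check that, given the first $n$ users, the centred $U_{t,B}$ satisfy Lemma 5 with
$$s^2\lesssim\alpha^{-2}\kappa^2D_n^{(i)}. \tag{5}$$
For $i=2$ this holds because $M_n^2\lesssim\kappa^2D_n^{(2)}$.

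For $i=1$ the data term is again bounded by $M_n$. By (4), $|\partial a_A|+|\partial b_A|\lesssim\tau+\ell$ on a cube of side $\ell<R$, and the same sum is $\lesssim1+\tau$ on $B$. The squared Laplace weights therefore sum to at most a constant times
$$\alpha^{-2}\Big\{1+\sum_\ell\omega_\ell^{-2}(R/\ell)^d(\tau^2+\ell^2)\Big\}.$$
Since $\omega_\ell^{-2}\lesssim(\ell/h)^{1/2}$, the terms in $\tau^2$ sum to $O(k\tau^2)$. For $d\ge3$, the same bound shows that the terms in $\ell^2$ sum to $O(kh^2)$. For $d=1$ they sum to $O(1)$, since $\omega_\ell^{-2}\lesssim(R/\ell)^{1/2}$. For $d=2$ they sum to $O(J^3R^2)=O(\Lambda k\kappa^2)$, since $\omega_\ell^{-2}\lesssim J^2$. This proves (5).

So $S_{I,B}$ is within $42s\sqrt{L/N}\lesssim\kappa v/\sqrt{C_N}$ of its conditional mean. For large $C_N$ we obtain $|S_{I,B}-(\mathrm I)|\le3\kappa V/256$. A clean window therefore crosses the threshold $\kappa V/64$ if and only if it lies after the change.

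**Step 5: Procedure 3.** Write $m_I=m+f_I$. By Lemma 5 and (2), the pilot quantities $\hat p'_A,\hat q_A$ lie within $\ell$ of their means, because $\ell^{-2-2d}\asymp h^{-1-d}\lesssim\kappa^{-2d}$. As in Step 2, it follows that $\|\hat m-m_I\|_\infty\le16\sqrt h$.

In the second half, $\sum_tW_{t,A}$ has mean at least $2\theta$ and deviates by at most $C\sqrt{NL}/\alpha\le\theta$. So every cell reaches its quota. Also $W_{t,A}\le CL/\alpha\le h\theta$ for all $t$ and $A$, by the Laplace tail bound and (2). Hence
$$\theta\le\sum_tO_{t,A}W_{t,A}\le(1+h)\theta. \tag{6}$$

Let $\bar e_A$ be the average of $m_I-\hat m$ over the cell $A$. As $\hat m$ is constant on $A$, we have $|m_I-\hat m-\bar e_A|\le h$ there. Decompose
$$\begin{aligned}\sum_tU_{t,B}={}&\sum_A\bar e_A\sum_tO_{t,A}W_{t,A}+\sum_t\sum_AO_{t,A}\mathbb 1_A(X_t)\{Y_t-\hat m(X_t)-\bar e_A\}\\&+\sum_t\Big\{\tfrac8\alpha\zeta_{t,B}-\tfrac{12}\alpha\sum_A\bar e_AO_{t,A}\zeta_{t,A}\Big\}.\end{aligned}$$
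By (6), $8/N$ times the first term is within $2hV$ of $\int_B(m_I-\hat m)$. In the second term, the summand at each time is bounded and has conditional mean at most $2hV$ in absolute value. In the third, the weights are predictable and their squares sum to at most
$$C\alpha^{-2}(1+hk)\lesssim\alpha^{-2}\kappa^2D^{(3)}_n.$$
Lemma 5 now gives
$$\Big|S_{I,B}-\int_Bm_I\Big|\le10hV+C\kappa v/\sqrt{C_N}\le\kappa V/8.$$
So if $I_0$ precedes the change, a clean window crosses the threshold if and only if it lies after the change.

**Step 6: conclusion.** Windows ending by time $\Delta$ are clean, which proves (a).

For (b), every dyadic $n\in(\Delta/8,\Delta]$ has $L_n\le L_\Delta$ and $\rho_n\ge\rho/8$. Hence $N_n\le\epsilon_i/8\le n$, and its epoch is active. One such epoch ends by time $\Delta$, so $I_0$ precedes the change. The interval $(\Delta,\Delta+\epsilon_i]$ meets at most two epochs, both of this kind. It shares at least $4N_n$ consecutive times with one of them, and so contains a clean post-change window. ∎

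### Proofs of Theorems 2 and 3

We may take $\epsilon$ to be an integer. Constants may depend on $q$, and $q=1$ except in Theorem 2(b).

We use responses in $\{-1,1\}$. Densities and integrals in $w=(x,y)$ refer to the uniform law on $[0,1]^d\times\{-1,1\}$. The pair $(p,m)$ then has density $p(x)\{1+ym(x)\}$. Let $\Gamma_t$ be the kernel that Lemma 6 associates with $Q_t$. It is a function of the seed and the earlier reports.

The event $\{\hat t\le\Delta+\epsilon\}$ has probability at least $1-\gamma$ under any alternative $H$, and at most $\gamma$ under any null $H_0$. Denote their input densities by $\varphi_t$ and $\varphi^0_t$. Data processing, the chain rule and Lemma 6 give
$$\tfrac14\log(1/\gamma)\le(1-2\gamma)\log\frac{1-\gamma}\gamma\le4e\alpha^2\sum_{t\le\Delta+\epsilon}\mathbb E_H\|\varphi_t-\varphi_t^0\|_{\Gamma_t}^2. \tag{7}$$

**Step 1: a two-point bound.** With distances in the maximum norm, let
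$$f(x)=\kappa\{1-\operatorname{dist}(x,[0,r]^d)/r\}_+ .$$
This function is $(\kappa/r)$-Lipschitz and vanishes outside $\mathcal S=[0,\min(2r,1)]^d$. Take $p_t\equiv1$, and compare $m_t\equiv0$ with a change from $0$ to $f$. Since $\|yf\|_{\Gamma_t}\le\|f\|_1\lesssim\kappa v$, (7) gives
$$\alpha^2v^2\epsilon\gtrsim\kappa^{-2}\log(1/\gamma). \tag{8}$$
By (1), this implies $k^2\rho\gtrsim\log(1/\gamma)$. These two bounds yield all the assertions when $k$ is bounded by a constant. We may therefore assume $r\ge8C_0\kappa$ for a large constant $C_0$.

**Step 2: a drift that imitates the change.** Divide $\mathcal S$ into cubic *tiles* of side $\delta\in[C_0\kappa,2C_0\kappa]$, with a multiple of four tiles along each edge. In each successive group of four along the first axis, pair the first tile with the third and the second with the fourth. There are $\asymp k$ pairs.

Let the $\xi_j$, one for each pair, be independent and uniform on $q+1$ equally spaced points from $-1$ to $1$. Give the two tiles $A$ of pair $j$ the values $\xi_A=\xi_j$ and $\xi_A=-\xi_j$. By Lagrange interpolation there is a function $\pi$ on these points such that
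$$\mathbb E\{\pi(\xi_A)P(\xi_A)\}=P(-2)\quad\text{for every polynomial $P$ of degree at most }q. \tag{9}$$
Put $\phi_A(x)=\{1-2\operatorname{dist}(x,A)/\delta\}_+$ and
$$p_\xi=1+\tfrac12\sum_A\xi_A\mathbb 1_A,\qquad\Pi_\xi=\prod_A\big[1+\phi_A\{\pi(\xi_A)-1\}\big],\qquad m_\xi=f(1-\Pi_\xi).$$

Then $p_\xi$ is a density with values in $[1/2,3/2]$. At any $x$, at most $2^d$ of the $\phi_A(x)$ are non-zero, and these tiles belong to distinct pairs. Let $\mathcal N(x)$ be the set of those pairs. It follows that $|m_\xi|\le C\kappa$ and that $m_\xi$ is $(C\kappa/\delta)$-Lipschitz, with $C$ independent of $C_0$. For large $C_0$, the following scenarios therefore satisfy Assumption 1 for every $\xi$.

| | $(p_t,m_t)$, $t\le\Delta$ | $(p_t,m_t)$, $t>\Delta$ | Density, $t\le\Delta$ | Density, $t>\Delta$ |
|---|---|---|---|---|
| $H_0$ | $(1,m_\xi)$ | $(p_\xi,m_\xi)$ | $1+G$ | $1+yf+G'+F$ |
| $H_1$ | $(1,m_\xi)$ | $(1,m_\xi+f)$ | $1+G$ | $1+yf+G$ |
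| $H_2$ | $(1,0)$ | $(p_\xi,f)$ | $1$ | $1+yf+F$ |

Here
$$F=(1+yf)(p_\xi-1),\qquad G=ym_\xi,\qquad G'=-yfp_\xi\Pi_\xi .$$
Scenario $H_0$ has no change point, while $H_1$ and $H_2$ satisfy Assumption 3.

The three fields vanish for $x\notin\mathcal S$, and their values at $(x,y)$ depend on $\xi$ only through $(\xi_j)_{j\in\mathcal N(x)}$. They satisfy $|F|\le1$ and $|G|,|G'|\lesssim\kappa$. Each has mean zero over $\xi$ at every point. For $G$, use (9) with $P=1$. For $G'$, note that on the tile $A$ it contains the factor $(1+\xi_A/2)\pi(\xi_A)$, and no other factor involving that pair. By (9),
$$\mathbb E\{(1+\xi_A/2)\pi(\xi_A)\,\xi_A^l\}=0,\qquad0\le l\le q-1. \tag{10}$$

Call $x,x'$ *far* if $\|x-x'\|_\infty\ge8\delta$. In that case no $\mathcal N(x'')$ meets both $\mathcal N(x)$ and $\mathcal N(x')$. The remaining points of $\mathcal S^2$ have measure $\lesssim v\delta^d\asymp v^2/k$. So any linear combination $\Phi$ of the fields satisfies
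$$\mathbb E\|\Phi\|_{\Gamma_t}^2\lesssim v^2\Big[\frac{\|\Phi\|_\infty^2}k+\sup_{x,x'\in\mathcal S\text{ far}}\big|\mathbb E\{\Gamma_t(w,w')\Phi(w)\Phi(w')\}\big|\Big]. \tag{11}$$
Expectations now include $\xi$, and $\|\Phi\|_\infty$ is a bound uniform in $\xi$. If $\Gamma_t$ is independent of $\xi$, the supremum in (11) is zero.

**Step 3: proof of Theorem 3(a).** Without interaction, $\Gamma_t$ is independent of $\xi$. Average (7) over $\xi$ and apply (11). Comparing $H_1$ with $H_0$ gives
$$\log(1/\gamma)\lesssim\alpha^2\epsilon v^2/k.$$
Comparing $H_2$ with $H_0$ gives
$$\log(1/\gamma)\lesssim\alpha^2(\Delta+\epsilon)\kappa^2v^2/k\le2k\rho.$$

**Step 4: proof of Theorem 2(a).** Work under $H_1$, with $\Phi=F+G'-G$ and $t\le2\Delta$. Fix far points $x,x'$. Let $\eta,\eta'$ be the subvectors of $\xi$ indexed by $\mathcal N(x),\mathcal N(x')$, and condition on all other coordinates. Fix any reference values for $\eta$ and $\eta'$.

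Since the points are far, every input density differs from its reference value by $\Psi_\eta+\Psi'_{\eta'}$. Each of these two terms depends on one subvector only and has $L_1$-norm $\lesssim\kappa\delta^d$. By Lemma 7, with $\beta\lesssim\rho$,
$$\mathbb E\{\Gamma_t(w,w')\Phi(w)\Phi(w')\}=\mathbb E_{\eta,\eta'}\mathbb E_{\rm ref}\Big\{\Gamma_t(w,w')\Phi(w)\Phi(w')\sum_i\sigma_i\Big\}. \tag{12}$$

For fixed reports, $\sigma_0+\sigma_1$ is a function of $\eta$ plus a function of $\eta'$. Also $\Phi(w)$ and $\Phi(w')$ are centred functions of $\eta$ and $\eta'$ respectively. So $\sigma_0+\sigma_1$ contributes nothing. If $\rho$ is below a small constant, Lemma 7 bounds the rest by $C\rho$. Otherwise that bound is trivial.

The scenarios $H_1$ and $H_0$ agree up to time $\Delta$, so (7) and (11) give
$$\log(1/\gamma)\lesssim\alpha^2\epsilon v^2(1/k+\rho).$$
Together with (8), this proves the claim.

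**Step 5: proof of Theorem 2(b).** Work under $H_2$, and put
$$u=\epsilon\alpha^2\kappa^{2d}=\epsilon\alpha^2v^2/k^2.$$
For $t\le\Delta$, the kernel $\Gamma_t$ is independent of $\xi$.

For $\Delta<t\le\Delta+\epsilon$, fix far points $x,x'$ lying in tiles of the pairs $j,j'$, and condition on all other coordinates. The post-change density $(1+yf)p_\xi$ is affine in $(\xi_j,\xi_{j'})$. Take $\xi_j=\xi_{j'}=0$ as the reference. Then (12) holds for $\Phi=G'$, with $(\xi_j,\xi_{j'})$ in place of $(\eta,\eta')$ and $\beta\lesssim u$. Moreover, $\sigma_i$ is a polynomial of degree at most $i$ in $(\xi_j,\xi_{j'})$.

If $i<2q$, each monomial of $\sigma_i$ has degree at most $q-1$ in one of the two variables. By (10) it contributes nothing. The rest is $\lesssim u^q$, by Lemma 7 for small $u$ and trivially otherwise. Thus (7) and (11) give
$$1\lesssim\alpha^2\kappa^2v^2\{\Delta/k+\epsilon(1/k+u^q)\}\lesssim k\rho\,(1+ku^q).$$
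If $k\rho$ is small enough, this forces $ku^q\ge1$. Hence $\alpha^2v^2\epsilon=uk^2\ge k^{2-1/q}$.

**Step 6: proof of Theorem 3(b).** Now $q=1$, the $\xi_j$ are signs, and the $\Gamma_t$ are deterministic. We replace the uniform prior on $\xi$ by one adapted to the mechanism.

*Step 6.1: a more informative experiment.* Given $\xi$, generate three groups of independent reports.

- Group 1 applies $Q_t$ to the density $1+\Phi_1$, for each $t\le\Delta$.
- Groups $i=2,3$ each apply $Q_t$ to the density $1+yf+2\Phi_i$, for each $\Delta<t\le\Delta+\epsilon$.

We allow $\Phi_1\in\{0,G\}$, $\Phi_2\in\{0,G,G'\}$ and $\Phi_3\in\{0,F\}$. All of these give probability densities when $C_0$ is large. Write $\mathbb M(\Phi_1,\Phi_2,\Phi_3)$ for the joint law of the reports, mixed over the prior.

At each post-change time, keep one of the two reports according to a fair coin. This turns
$$\mathbb M_0=\mathbb M(G,G',F),\qquad\mathbb M_1=\mathbb M(G,G,0),\qquad\mathbb M_2=\mathbb M(0,0,F)$$
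into the mixtures of $H_0,H_1,H_2$. So for every prior,
$$d_{\rm TV}(\mathbb M_0,\mathbb M_1)\ge1/2,\qquad d_{\rm TV}(\mathbb M_0,\mathbb M_2)\ge1/2. \tag{13}$$
Define the Hilbert seminorms $\|\cdot\|_{(i)}^2=\alpha^2\sum_{t\text{ in group }i}\|\cdot\|_{\Gamma_t}^2$. Put $\nu_1=\rho$, $\nu_2=\kappa^2u$ and $\nu_3=u$. Since $\epsilon\le\Delta$, we have $\nu_2\le\min(\rho,u)$.

*Step 6.2: the prior.* We construct a prior under which each of the four non-zero choices of $\Phi_i$ satisfies, for all $\vartheta$,
$$\mathbb E\exp\langle\vartheta,\Phi_i\rangle_{(i)}\le\exp\big(C\nu_i\|\vartheta\|_{(i)}^2\big),\qquad\mathbb E\|\Phi_i\|_{(i)}^2\lesssim k\nu_i. \tag{14}$$

Join two indices if they lie in a common $\mathcal N(x)$. This graph has bounded degree, so it has a proper colouring with a bounded number of ordered colours. By Step 2, $\Phi_i(w)$ is a multilinear polynomial in $(\xi_j)_{j\in\mathcal N(x)}$ with no constant term. Assign each monomial to its variable of highest colour. This gives
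$$\Phi_i=\sum_j\xi_j\Phi_i^j,$$
where $\Phi_i^j$ depends only on signs of lower colour than $j$, and $\|\Phi_i^j\|_1\lesssim\|\Phi_i\|_\infty\delta^d$. By Lemma 6, $\|\Phi_i^j\|_{(i)}^2\lesssim\nu_i$.

Draw the signs one colour at a time. Given the lower colours, attach to each index $j$ of the current colour the four vectors $\Phi_i^j/\sqrt{\nu_i}$. Regard these as one vector of bounded norm in the direct sum of the four spaces, and draw the signs from Lemma 8.

Conditionally on the lower colours, this colour's contribution to $\Phi_i$ is sub-Gaussian with variance proxy $\lesssim\nu_i$. It lies in a space of dimension $\lesssim k$, so its second moment is $\lesssim k\nu_i$. Combining the boundedly many colours proves (14).

*Step 6.3: removing one field.* Fix any allowed triple, and let $\mathcal Z$ denote all the reports. Compare their conditional law given $\xi$ with $\mathbb M(0,0,0)$. Lemma 6 and (14) then bound the mutual information by
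$$I(\xi;\mathcal Z)\lesssim\sum_i\mathbb E\|\Phi_i\|_{(i)}^2\lesssim k(\rho+u).$$

Let $\bar\Phi_i=\mathbb E(\Phi_i\mid\mathcal Z)$. Apply the Donsker–Varadhan inequality to the posterior and the prior, with $\vartheta=\bar\Phi_i/(2C\nu_i)$ in (14). After averaging, this gives
$$\mathbb E\|\bar\Phi_i\|_{(i)}^2\le4C\nu_i\,I(\xi;\mathcal Z).$$

Let $\mathbb M$ be the law for our triple, and let $\mathbb M'$ be the law with $\Phi_i$ replaced by zero. Reveal group $i$ last. The other groups have the same joint law under $\mathbb M$ and $\mathbb M'$. Under $\mathbb M$, the conditional law of each report in group $i$ is obtained by replacing $\Phi_i$ with its posterior mean given the reports revealed so far. The chain rule, Lemma 6 and Jensen's inequality yield
$$\mathrm{KL}(\mathbb M\,\|\,\mathbb M')\lesssim\mathbb E\|\bar\Phi_i\|_{(i)}^2\lesssim\nu_i\,k(\rho+u). \tag{15}$$

*Step 6.4: conclusion.* Both $\mathbb M_0$ and $\mathbb M_1$ reduce to $\mathbb M(G,0,0)$ by removing fields from groups 2 and 3, where $\nu_i\le u$. Also $\mathbb M_0$ reduces to $\mathbb M_2$ by removing fields from groups 1 and 2, where $\nu_i\le\rho$. By (13), (15), Pinsker's inequality and the triangle inequality,
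$$1\lesssim k\min(\rho,u)(\rho+u)\le2k\rho u.$$
Hence $\alpha^2v^2\epsilon=uk^2\gtrsim k/\rho$. ∎

### Proof of Proposition 4

(a) Release $\mathrm{Bin}(R,1)$ and use the windows of Procedure 3 with $D_n=\kappa^{-2}$. In a clean window, Lemma 5 puts the average of the $Z_{t,B}$ within $\kappa V/16$ of $\int_Bm_tp_1$. For some block, the change moves this integral by at least $\kappa V/2$. Stop when an average differs from its value in $I_0$ by more than $\kappa V/4$. Step 6 of the proof of Theorem 1 then applies.

(b) Run Procedure 2 without noise, with $\tau_n=0$ and $N_n=\lceil C_NL_n/(\kappa^2v)\rceil$. Call an epoch active when $n\ge C_NL_n\kappa^{-2-d}$. Steps 2 and 3 of that proof hold with $(\mathrm{III})=0$. The $U_{t,B}$ are bounded by 3 and have variance at most $18V$, so Bernstein's inequality replaces Step 4. Step 6 applies as before.

Optimality in (a) is (8). For (b), the same two scenarios have raw Kullback–Leibler divergence at most $\epsilon\int f^2\lesssim\epsilon\kappa^2v$. ∎

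## B Auxiliary lemmas

### B.1 Concentration

**Lemma 5.** *Let $T=\sum_{t=1}^N(\eta_t+\sum_jc_{t,j}\zeta_{t,j})$. Suppose the $\eta_t$ are martingale differences with $|\eta_t|\le s$, the $c_t$ are predictable with $\|c_t\|_2\le s$, and the $\zeta_{t,j}$ are independent standard Laplace variables, independent of the past. If $1\le L\le N$, then*
$$\mathbb P\big(|T|>42s\sqrt{NL}\big)\le2e^{-10L}.$$

*Proof.* Recall that $\mathbb Ee^{\lambda\zeta}=(1-\lambda^2)^{-1}$ for $|\lambda|<1$. With Hoeffding's lemma and the Cauchy–Schwarz inequality, this bounds the conditional moment generating function of each summand by $e^{5\lambda^2s^2}$ for $|\lambda|\le1/(4s)$. Apply Chernoff's bound with $\lambda=\pm\sqrt{L/N}/(4s)$. ∎

### B.2 Private channels and priors

The next lemma is a form of the contraction bound of Duchi, Jordan and Wainwright (2018).

**Lemma 6.** *Every $\alpha$-LDP kernel $Q$ has an associated positive semidefinite kernel $\Gamma$ with $|\Gamma|\le1$ such that, for all input densities $\varphi,\varphi'$,*
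$$\mathrm{KL}(Q\varphi\,\|\,Q\varphi')\le4e\alpha^2\|\varphi-\varphi'\|_\Gamma^2,\qquad\text{where }\|\Phi\|_\Gamma^2=\iint\Gamma(w,w')\Phi(w)\Phi(w')\le\|\Phi\|_1^2 .$$

*Proof.* Let $\bar Q$ be the output law under uniform input. The density of $Q(\cdot\mid w)$ with respect to $\bar Q$ has a jointly measurable version with values in $[e^{-\alpha},e^\alpha]$. Write it as $1+2\alpha\psi_z(w)$, so that $|\psi_z|\le1$. Then $Q\varphi$ has density $1+2\alpha\int\psi_z\varphi\ge1/e$. Put $\Gamma(w,w')=\int\psi_z(w)\psi_z(w')\,\bar Q(dz)$, and bound the divergence by the $\chi^2$-divergence. ∎

**Lemma 7.** *Apply a sequentially interactive $\alpha$-LDP mechanism to finitely many independent inputs, with densities either $\varphi_t$ (the reference) or $\varphi_t+\Psi_t$. The likelihood ratio of the reports is*
$$\prod_t\{1+\lambda_t(\Psi_t)\}=\sum_{i\ge0}\sigma_i .$$
*Here $\lambda_t$ is a linear functional determined by $\varphi_t$, the seed and the reports up to time $t$, and $\sigma_i$ is the $i$th elementary symmetric polynomial in the $\lambda_t(\Psi_t)$. If $\beta:=4e^2\alpha^2\sum_t\|\Psi_t\|_1^2\le1$, then for every $l\ge0$,*
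$$\mathbb E_{\rm ref}\Big|\sum_{i\ge l}\sigma_i\Big|\le4\beta^{l/2}.$$

*Proof.* Use the notation of Lemma 6 for $Q_t$, with $z$ the $t$th report. Take
$$\lambda_t(\Psi)=\frac{2\alpha\int\psi_z\Psi}{1+2\alpha\int\psi_z\varphi_t}.$$
Under the reference law, the $\lambda_t(\Psi_t)$ are martingale differences bounded by $c_t=2e\alpha\|\Psi_t\|_1$. Let $\sigma_{i,t}$ be the polynomial formed from the first $t$ of them. Then $\sigma_{i,t}=\sum_{t'\le t}\sigma_{i-1,t'-1}\lambda_{t'}(\Psi_{t'})$, so
$$\mathbb E\sigma_{i,t}^2\le\sum_{t'\le t}c_{t'}^2\,\mathbb E\sigma_{i-1,t'-1}^2.$$
By induction, $\mathbb E\sigma_i^2\le\sum_{t_1<\dots<t_i}c_{t_1}^2\cdots c_{t_i}^2\le\beta^i/i!$. Finally, $\sum_{i\ge0}(i!)^{-1/2}<4$. ∎

**Lemma 8** (Bansal et al., 2018, Theorem 1.3 of the arXiv version). *For any vectors $z_1,\ldots,z_n$ of norm at most one in a Euclidean space, there is a random $\xi\in\{-1,1\}^n$ such that, for all $\vartheta$,*
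$$\mathbb E\exp\Big\langle\vartheta,\sum_j\xi_jz_j\Big\rangle\le\exp(20\|\vartheta\|^2).$$

The lemma applies to a Hilbert seminorm by passing to the span of the vectors modulo null vectors.
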